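# Minimax ARMA modeling by convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that the covariance lags $r_0,\dots,r_n$ and the cepstral coefficients $c_0,\dots,c_m$ of a scalar, purely nondeterministic process are known, either exactly or to within a compact convex set. Suppose also that these data do not already single out an ARMA$(n,m)$ spectrum. We determine the spectral density whose largest Kullback-Leibler divergence to the spectra consistent with the data is smallest, and we do the same for the Itakura-Saito divergence. Although nonrational densities are allowed to compete, each solution is unique and ARMA$(n,m)$. It is found by minimizing the convex functional of Georgiou and Lindquist, with their normalization replaced by a pointwise lower bound on the denominator or the numerator. The minimum equals the worst-case divergence. It also equals the worst-case value of the nonconvex problem of fitting an ARMA$(n,m)$ model to a fully known spectrum, and it tends to zero as $n+m\to\infty$ and the moments become accurate. For exact data, the Itakura-Saito solution is stable and invertible and matches the covariance lags, without regularization.

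## I. INTRODUCTION

An ARMA (autoregressive moving average) model is judged by how close its spectral density $P/Q$ is to the spectral density $\Phi$ of the process being modeled. The standard divergences are not convex in $(P,Q)$. Georgiou and Lindquist [1] therefore minimize a convex substitute, the Kullback-Leibler divergence between $P$ and $Q\Phi$. Their main results, Theorems 1 and 3, assert that a minimizer exists, that the ratio $P/Q$ is unique, and that it matches a window of covariance lags and, up to slack, a window of cepstral coefficients.

The same models arise from entropy maximization in the work of Musicus and Kabel [2] and of Byrnes, Enqvist and Lindquist [3], [4]; see also Franke [5]. Their zeros may lie on the unit circle. Ringh, Karlsson and Lindquist [6], who extended the theory to random fields, pointed out that covariance matching can then fail as well. The usual remedy is the regularization of Enqvist [7], versions of which underlie the extensions by Zhu and Zorzi [8], [9]. These results concern well-posedness and moment matching. They leave open how small the divergence between the model and $\Phi$ can be made from such moments, and which model achieves it. Indeed, we shall see that for the model in [1] this divergence can be arbitrarily large while $\Phi$ stays between $1/4$ and $4$.

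In this paper we answer both questions for scalar processes, for the Kullback-Leibler and the Itakura-Saito divergence. We keep the functional and the model order of [1], count $c_0$ among the data, and change the normalization. Unless the data already single out an ARMA$(n,m)$ spectrum, the resulting model is the unique minimax approximant among all densities of purely nondeterministic processes. The optimal value is its exact worst-case error.

The link between minimax procedures and maximum entropy is classical, both in robust prediction [10]–[12] and in decision theory [13], [14]. Our inequalities have the Pythagorean form introduced by Csiszár [15] and Topsøe [13]. That theory is designed for convex classes. The class considered here is not convex, and for exact data the entropy is constant on it. Karlsson and Georgiou [16] computed diameters of classes defined by covariances alone, and showed that these shrink only in weakly continuous metrics. With cepstral data included, we obtain the exact Hellinger diameter and show that it tends to zero. The principle that convergence of entropy turns weak into strong convergence is known from Borwein and Lewis [17].

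Section II sets up the problem, and Section III states the main theorems. Section IV constructs the least favorable spectra, which are used in Section V to complete the proofs. Section VI treats convergence, including that of the approximant in [1]. Section VII contains examples.

## II. FORMULATION OF THE PROBLEM

All functions of frequency are even. We regard them as functions on $[0,\pi]$ and integrate with respect to $d\mu=d\theta/\pi$, which we usually suppress. Let $\mathcal D$ be the set of positive functions $\Phi$ with $\Phi$ and $\log\Phi$ integrable. Fix $n,m\ge0$. The moment vector $M(\Phi)=(r,c)$ has the entries
$$r_k=\int\cos k\theta\,\Phi\quad(0\le k\le n),\qquad c_k=\int\cos k\theta\,\log\Phi\quad(0\le k\le m).$$
Let $\mathcal P$ and $\mathcal Q$ be the cones of nonnegative polynomials
$$P=\sum_{k=0}^m p_k\cos k\theta,\qquad Q=\sum_{k=0}^n q_k\cos k\theta,$$
and let $\mathcal R_{n,m}$ be the set of ratios $P/Q$ that belong to $\mathcal D$.

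The data consist of a compact convex set $\mathcal C\subset\mathbb R^{n+m+2}$. They are *exact* if $\mathcal C$ is a single point, as in [1]. Larger sets represent estimation errors, as in [16], [18]. The spectra consistent with the data form the class
$$\mathcal F:=\{\Phi\in\mathcal D\mid M(\Phi)\in\mathcal C\}.$$
We assume throughout that

**(A)** $\mathcal F$ contains a density $\Phi_*\notin\mathcal R_{n,m}$.

As shown in Section IV, this excludes only the cases where $\mathcal F$ is empty or consists of one ARMA$(n,m)$ density. We write $x_*:=M(\Phi_*)$.

Let $d(u,v):=u\log(u/v)-u+v$, with $d(0,v)=v$, and $d(u,0)=\infty$ for $u>0$. On $[0,\infty)^2$ this function is nonnegative, convex, lower semicontinuous and homogeneous of degree one, and it vanishes only for $u=v$. The Kullback-Leibler and Itakura-Saito errors of a model $\Gamma\in\mathcal D$ are
$$L_{\rm KL}(\Gamma,\Phi):=\int d(\Gamma,\Phi),\qquad L_{\rm IS}(\Gamma,\Phi):=\int d(1,\Phi/\Gamma).$$
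For densities of equal mass, the first is the divergence $D(\Gamma\|\Phi)$ from which [1] starts. The second is the criterion behind Gaussian maximum likelihood.

For $x=(r,c)$ and $(P,Q)\in\mathcal P\times\mathcal Q$, define
$$\mathbb S_x(P,Q):=\int\Big(P\log\frac PQ-P\Big)+\langle q,r\rangle-\langle p,c\rangle,\qquad \mathbb S:=\max_{x\in\mathcal C}\mathbb S_x .$$
These are finite if $Q\not\equiv0$, since $\log Q$ is then integrable. Otherwise they are infinite, except at the origin, where they vanish. For $\Phi\in\mathcal D$,
$$\mathbb S_{M(\Phi)}(P,Q)=\int d(P,Q\Phi).\tag{1}$$
More generally, define the *slack variables* of $\Gamma\in\mathcal D$ relative to $x$ by
$$g_k:=\int\cos k\theta\,\log\Gamma-c_k\quad(0\le k\le m),\qquad h_k:=r_k-\int\cos k\theta\,\Gamma\quad(0\le k\le n).$$
Then
$$\mathbb S_x(P,Q)=\int d(P,Q\Gamma)+\langle p,g\rangle+\langle q,h\rangle.\tag{2}$$
We call $\Gamma$ *subordinate* to $x$ if $\langle p,g\rangle+\langle q,h\rangle\ge0$ on $\mathcal P\times\mathcal Q$. By the Fejér-Riesz factorization, this means that the symmetric Toeplitz matrices $T_g$ and $T_h$ are positive semidefinite.

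We minimize the convex functional $\mathbb S$ over one of three convex subsets of $\mathcal P\times\mathcal Q$:
$$\mathcal A_0:=\{p_0\ge1\},\qquad \mathcal A_{\rm KL}:=\{Q\ge1\text{ on }[0,\pi]\},\qquad \mathcal A_{\rm IS}:=\{P\ge1\text{ on }[0,\pi]\}.$$
For exact data, the first choice will turn out to give the problem in [1]. The other two are suggested by the identities
$$d(P,Q\Phi)=Q\,d(P/Q,\Phi)=P\,d(1,Q\Phi/P).\tag{3}$$
They show that (1) is the Kullback-Leibler error weighted by $Q$, and also the Itakura-Saito error weighted by $P$.

## III. MINIMAX OPTIMALITY

**Theorem 1:** *Assume (A). Let $(L,\mathcal A)$ be either $(L_{\rm KL},\mathcal A_{\rm KL})$ or $(L_{\rm IS},\mathcal A_{\rm IS})$, and set $\Delta:=\inf_{\mathcal A}\mathbb S$.*

*(i) The infimum is positive and attained, and all minimizers have the same ratio $\Psi=P/Q\in\mathcal R_{n,m}$.*

*(ii) $L(\Psi,\Phi)\le\Delta$ for every $\Phi\in\mathcal F$.*

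*(iii) For every $\Gamma\in\mathcal D$,*
$$\sup_{\Phi\in\mathcal F}L(\Gamma,\Phi)\ \ge\ \Delta+L(\Gamma,\Psi).$$
*Hence $\Psi$ is the unique minimizer over $\mathcal D$ of the left-hand side, and the minimum is $\Delta$.*

*(iv) For all $n'\ge n$ and $m'\ge m$,*
$$\sup_{\Phi\in\mathcal F}\ \inf_{\Gamma\in\mathcal R_{n',m'}}L(\Gamma,\Phi)=\Delta .$$

By (iv), the guarantee in (ii) cannot be improved over $\mathcal F$ even by a procedure that knows all of $\Phi$, solves the nonconvex problem globally, and uses any fixed higher order.

We begin with a lemma that covers all three normalizations.

**Lemma 2:** *Assume (A), let $\mathcal A$ be $\mathcal A_0$, $\mathcal A_{\rm KL}$ or $\mathcal A_{\rm IS}$, and set $\Delta:=\inf_{\mathcal A}\mathbb S$. Then statement (i) holds. Moreover, $\Psi$ is subordinate to a point $\hat x=(\hat r,\hat c)\in\mathcal C$ for which the slack variables satisfy*
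$$\langle p,g\rangle+\langle q,h\rangle\ge\Delta\quad\text{on }\mathcal A,\tag{4}$$
*with equality at every minimizer. Finally, $\Delta=h_0$ for $\mathcal A_{\rm KL}$, and $\Delta=g_0$ for $\mathcal A_{\rm IS}$.*

*Proof:* The functional $\mathbb S$ is the sum of $\int d(P,Q\Phi_*)$ and a continuous nonnegative function of $(p,q)$. It is therefore lower semicontinuous by Fatou's lemma, and positive away from the origin by (A). Being homogeneous, it is bounded below by a positive multiple of $\|(p,q)\|$. The set $\mathcal A$ is closed, omits the origin and contains the pair $(1,1)$. Hence the infimum is attained, and $0<\Delta<\infty$.

All minimizers lie in the convex set $\mathcal A':=\{(P,Q)\in\mathcal A\mid Q\not\equiv0\}$. We use Fan's minimax theorem [19]: if a real function is continuous and concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then the maximum in the first and the infimum in the second commute. It provides $\hat x\in\mathcal C$ with $\inf_{\mathcal A'}\mathbb S_{\hat x}=\Delta$.

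Let $(\hat P,\hat Q)$ minimize $\mathbb S$. Since $\mathbb S_{\hat x}\le\mathbb S$, it minimizes $\mathbb S_{\hat x}$ too. We have $\hat P\not\equiv0$, because
$$\mathbb S_{\hat x}(t,\hat Q)-\mathbb S_{\hat x}(0,\hat Q)=t\log t+O(t)<0$$
for small constants $t>0$. Thus $\Psi:=\hat P/\hat Q$ has an integrable logarithm.

Consider the segment from $(\hat P,\hat Q)$ to a point $(P,Q)\in\mathcal A'$. Along it, the integrand of $\mathbb S_{\hat x}$ is convex, and it is integrable at both ends. Its difference quotients at $(\hat P,\hat Q)$ decrease to the derivative as the step tends to zero. Monotone convergence and minimality give
$$\int\big[(P-\hat P)\log\Psi-(Q-\hat Q)\Psi\big]+\langle q-\hat q,\hat r\rangle-\langle p-\hat p,\hat c\rangle\ge0 .$$
The choice $(P,Q)=(\hat P,\hat Q+1)$ yields $\int\Psi\le\hat r_0$, so $\Psi\in\mathcal D$. The inequality now reads
$$\langle p,g\rangle+\langle q,h\rangle\ge\langle\hat p,g\rangle+\langle\hat q,h\rangle .$$
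By (2), the right-hand side is $\mathbb S_{\hat x}(\hat P,\hat Q)=\Delta$. Since $\mathcal A'$ is dense in $\mathcal A$, this proves (4).

By (2) and (4), $\mathbb S(P,Q)\ge\int d(P,Q\Psi)+\Delta$ on $\mathcal A$. Hence every minimizer satisfies $P=Q\Psi$ and gives equality in (4). Since $\mathcal A+(\mathcal P\times\mathcal Q)\subset\mathcal A$, (4) also shows that $\Psi$ is subordinate to $\hat x$.

For $\mathcal A_{\rm KL}$, (4) at the pair $(0,1)$ gives $h_0\ge\Delta$, while subordination applied to $(\hat P,\hat Q-1)$ gives $\Delta\ge h_0$. For $\mathcal A_{\rm IS}$, use $(1,0)$ and $(\hat P-1,\hat Q)$ instead. ∎

*Proof of Theorem 1, statements (i) and (ii):* Statement (i) is part of Lemma 2. If $(\hat P,\hat Q)$ is a minimizer and $\Phi\in\mathcal F$, then (3) and (1) give
$$L(\Psi,\Phi)\le\int d(\hat P,\hat Q\Phi)\le\mathbb S(\hat P,\hat Q)=\Delta.\qquad∎$$

When needed, we attach the subscripts $0$, KL and IS to $\Psi$ and $\Delta$. For exact data $\mathcal C=\{M(\Phi)\}$, the density $\Psi_0$ is the approximant of [1]. Indeed, a minimizer over $\mathcal A_0$ has $p_0=1$ by homogeneity. It has $\int Q\Phi=1$ because $\mathbb S(P,tQ)=t\int Q\Phi-\log t+\text{const}$. These are the constraints in [1], and under them (1) is the functional minimized there.

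The next theorem, proved in Section V, describes the two new solutions by their moments.

**Theorem 3:** *Let $\mathcal C=\{M(\Phi)\}$ with $\Phi\in\mathcal D\setminus\mathcal R_{n,m}$. Let $P/Q\in\mathcal D$ have slack variables $g,h$ relative to $M(\Phi)$.*

*(a) If $(P,Q)\in\mathcal A_{\rm IS}$, it minimizes $\mathbb S$ over this set if and only if*
$$h=0,\qquad T_g\ge0,\qquad\langle p,g\rangle=g_0 .$$
*In that case $P$ and $Q$ are strictly positive, $r_0,\dots,r_n$ are matched exactly, and $|g_k|\le g_0=\Delta_{\rm IS}$.*

*(b) If $(P,Q)\in\mathcal A_{\rm KL}$, it minimizes $\mathbb S$ over this set if and only if*
$$T_g\ge0,\qquad T_h\ge0,\qquad\langle p,g\rangle=0,\qquad\langle q,h\rangle=h_0 .$$
*In that case $|h_k|\le h_0=\Delta_{\rm KL}$. If moreover $P$ is strictly positive, $c_0,\dots,c_m$ are matched exactly.*

## IV. LEAST FAVORABLE SPECTRA

The density $\Psi$ need not belong to $\mathcal F$. We show, however, that its slack can be removed by changing it on a set of arbitrarily small measure.

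**Lemma 4:** *Let $\Theta,\Theta'\in\mathcal D$, let $t\in[0,1]$, and let $u_1,\dots,u_N$ be integrable. There is a set $A$ with $\mu(A)=t$ and $\int_Au_i=t\int u_i$ for all $i$, such that the density equal to $\Theta'$ on $A$ and to $\Theta$ elsewhere has moment vector $(1-t)M(\Theta)+tM(\Theta')$.*

*Proof:* Lyapunov's theorem [20, Theorem 5.5] states that a nonatomic measure with values in a finite-dimensional space has convex range. Hence, for an integrable vector function $u$, there is a set $A$ with $\int_Au=t\int u$. Take as components of $u$ the constant $1$, the $u_i$, and the integrands defining $M(\Theta)$ and $M(\Theta')$. ∎

We call this operation *splicing*. Splicing two distinct rational members of $\mathcal F$ with $t=1/2$ produces a nonrational member. This justifies the comment following (A).

**Theorem 5:** *Assume (A), let $\Psi\in\mathcal D$ be subordinate to $\hat x\in\mathcal C$, and let $0<\varepsilon<1$. Then there is a $\Phi_\varepsilon\in\mathcal F$ with*
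$$M(\Phi_\varepsilon)=x_\varepsilon:=(1-\varepsilon)\hat x+\varepsilon x_*,\qquad\mu\{\Phi_\varepsilon\ne\Psi\}<2\varepsilon .$$

*Proof:* Let $\mathcal N:=\{\Theta\in\mathcal D\mid\mu\{\Theta\ne\Psi\}<2\varepsilon\}$. The set $M(\mathcal N)$ is convex. To see this, splice $\Theta,\Theta'\in\mathcal N$, taking for $u_1,u_2$ the indicators of $\{\Theta\ne\Psi\}$ and $\{\Theta'\ne\Psi\}$.

Suppose that $x_\varepsilon\notin M(\mathcal N)$. By separation in finite dimensions, there is a nonzero linear functional $\lambda(r,c)=\langle q,r\rangle-\langle p,c\rangle$ such that
$$\lambda(M(\Theta))=\int(Q\Theta-P\log\Theta)\ge\lambda(x_\varepsilon)\quad\text{for all }\Theta\in\mathcal N.\tag{5}$$
Here $P$ and $Q$ are the real cosine polynomials with coefficients $p$ and $q$.

Let $\Theta$ equal a constant $t$ on a short interval and $\Psi$ elsewhere. If $Q<0$ on that interval, (5) fails as $t\to\infty$. If $P<0$ there, it fails as $t\to0$. Therefore $(P,Q)\in\mathcal P\times\mathcal Q$, and subordination gives $\lambda(M(\Psi))\le\lambda(\hat x)$.

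Now splice $\Psi$ and $\Phi_*$ with $t=\varepsilon$. This gives a density $\Theta_0$ with
$$\mu\{\Theta_0\ne\Psi\}\le\varepsilon,\qquad M(\Theta_0)=(1-\varepsilon)M(\Psi)+\varepsilon x_* .$$
Then $\lambda(M(\Theta_0))\le\lambda(x_\varepsilon)$, so $\Theta_0$ minimizes $\lambda\circ M$ over $\mathcal N$ by (5).

If $\mu(B)<\varepsilon$, multiplying $\Theta_0$ by $e^\tau$ on $B$ keeps it in $\mathcal N$. Differentiating at $\tau=0$ gives $\int_B(Q\Theta_0-P)=0$. As $B$ is arbitrary, $P=Q\Theta_0$ almost everywhere. In particular $Q\not\equiv0$, since $\lambda\ne0$. As $\mathbb S_x(P,Q)$ is affine in $x$, (1) yields
$$0=\int d(P,Q\Theta_0)=(1-\varepsilon)\int d(P,Q\Psi)+\varepsilon\int d(P,Q\Phi_*).$$
Thus $\Phi_*=P/Q$, contrary to (A). Hence $x_\varepsilon\in M(\mathcal N)$, and $x_\varepsilon\in\mathcal C$ by convexity. ∎

## V. PROOFS OF THEOREMS 1 AND 3

Let $\Psi,\hat x,g,h$ be as in Lemma 2. Apply Theorem 5 with $\varepsilon=2^{-j}$ to obtain $\Phi_j\in\mathcal F$, and set $E_j:=\{\Phi_j\ne\Psi\}$. By the Borel-Cantelli lemma, almost every $\theta$ lies in only finitely many $E_j$. Since $M(\Phi_j)\to\hat x$,
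$$\int_{E_j}\Phi_j\to h_0,\qquad\int_{E_j}\log\Phi_j\to-g_0 .\tag{6}$$

We shall use two identities, valid for $\gamma,y,z>0$ and verified by expansion:
$$d(\gamma,y)+d(\gamma,z)=(\sqrt y-\sqrt z)^2+2d(\gamma,\sqrt{yz}),\tag{7}$$
$$d\Big(1,\frac y\gamma\Big)+d\Big(1,\frac z\gamma\Big)=2\log\frac{y+z}{2\sqrt{yz}}+2d\Big(1,\frac{y+z}{2\gamma}\Big).\tag{8}$$
Taking $z=\gamma$ in (7) shows that $d(\gamma,y)\ge(\sqrt\gamma-\sqrt y)^2$.

*Proof of Theorem 1, statement (iii):* Fix $\Gamma\in\mathcal D$ and split the integral $L(\Gamma,\Phi_j)$ over $E_j$ and its complement. By Fatou's lemma, the part over the complement has lower limit at least $L(\Gamma,\Psi)$.

In the Kullback-Leibler case, the part over $E_j$ is at least
$$\int_{E_j}\big(\sqrt{\Phi_j}-\sqrt\Gamma\big)^2\to h_0=\Delta .\tag{9}$$
Here we used (6), $\int_{E_j}\Gamma\to0$, and the Cauchy-Schwarz inequality. In the Itakura-Saito case, it is at least
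$$\int_{E_j}(\log\Gamma-1-\log\Phi_j)\to g_0=\Delta .$$
This proves the inequality in (iii). The last assertion follows from (ii), since $L(\Gamma,\Psi)>0$ unless $\Gamma=\Psi$. ∎

*Proof of Theorem 1, statement (iv):* Denote the left-hand side by $V$. By (ii), $V\le\Delta$. For the converse, we find two members of $\mathcal F$ that are far apart, and splice them too finely for a rational function of bounded degree to follow.

Write $L(\Gamma,\Phi)=\int\ell(\Gamma,\Phi)$, and put
$$J(y,z):=\tfrac12(\sqrt y-\sqrt z)^2\ \ \text{(KL)},\qquad J(y,z):=\log\frac{y+z}{2\sqrt{yz}}\ \ \text{(IS)}.$$
By (7) and (8), $\ell(\gamma,y)+\ell(\gamma,z)\ge2J(y,z)\ge0$. We claim that
$$\sup_{\Phi',\Phi''\in\mathcal F}\int J(\Phi',\Phi'')\ge\Delta .\tag{10}$$
In the Kullback-Leibler case, (9) shows that $\int J(\Gamma,\Phi_j)\to\int J(\Gamma,\Psi)+\Delta/2$ for every $\Gamma\in\mathcal D$. Using this first with $\Gamma=\Phi_i$ and then with $\Gamma=\Psi$ gives $\lim_i\lim_j\int J(\Phi_i,\Phi_j)=\Delta$.

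In the Itakura-Saito case, apply Fatou's lemma twice, with the integrable minorants $\log(\Phi_i/2)$ and $\log(\Psi/2)$, to get
$$\liminf_i\,\liminf_j\int\log\frac{\Phi_i+\Phi_j}2\ \ge\ \int\log\Psi=\hat c_0+\Delta .$$
Since $\int\log\Phi_j\to\hat c_0$, (10) follows again.

Now fix $\Phi',\Phi''\in\mathcal F$. For each $l$, splice them with $t=1/2$, taking for the $u_i$ the indicators of the $2^l$ dyadic subintervals of $[0,\pi]$. We obtain $\Theta_l\in\mathcal F$, equal to $\Phi'$ on a set $A_l$ and to $\Phi''$ elsewhere. Since dyadic step functions are dense in $L^1$,
$$\int_{A_l}u\to\frac12\int u\quad\text{for every }u\in L^1 .\tag{11}$$

Choose $\Gamma_l\in\mathcal R_{n',m'}$ with $L(\Gamma_l,\Theta_l)\le V+1/l$. Write $\Gamma_l=s_lP_l/Q_l$, where $P_l$ and $Q_l$ have maximum one. Along a subsequence, these polynomials converge to nonzero polynomials and $s_l$ converges in $[0,\infty]$. Hence $\Gamma_l$ converges almost everywhere in $[0,\infty]$.

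For each $y>0$, $\ell(\cdot,y)$ extends to a continuous map of $[0,\infty]$ into itself. Therefore, for fixed $T>0$, the functions
$$v_l:=\min\{T,\ell(\Gamma_l,\Phi')\},\qquad w_l:=\min\{T,\ell(\Gamma_l,\Phi'')\}$$
converge almost everywhere, and hence in $L^1$, to limits $v$ and $w$. By (11),
$$V\ge\lim_l\Big(\int_{A_l}v_l+\int_{A_l^c}w_l\Big)=\frac12\int(v+w)\ge\int\min\{T/2,\,J(\Phi',\Phi'')\}.$$
Letting $T\to\infty$ and using (10), we obtain $V\ge\Delta$. ∎

*Proof of Theorem 3:* Let $(P,Q)$ minimize $\mathbb S$ over $\mathcal A_{\rm IS}$. By Lemma 2, $T_g\ge0$, $T_h\ge0$, and
$$\big(\langle p,g\rangle-g_0\big)+\langle q,h\rangle=0 .$$
Both terms are nonnegative, since $P-1\in\mathcal P$. Hence both vanish.

Because $1/Q\le P/Q$ is integrable, $Q$ has no zero, so it is an interior point of $\mathcal Q$. A linear functional that is nonnegative on $\mathcal Q$ and vanishes at an interior point is zero. Thus $h=0$. The bounds $|g_k|\le g_0$ follow from $T_g\ge0$.

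Conversely, suppose that the conditions in (a) hold. By (2), every $(P',Q')\in\mathcal A_{\rm IS}$ satisfies
$$\mathbb S(P',Q')\ge\langle p',g\rangle\ge g_0=\mathbb S(P,Q).$$

For (b), Lemma 2 gives $T_g\ge0$, $T_h\ge0$ and $\langle p,g\rangle+(\langle q,h\rangle-h_0)=0$. Again both terms vanish, and $g=0$ if $P$ is an interior point of $\mathcal P$. Conversely, the conditions in (b) and (2) give $\mathbb S(P',Q')\ge h_0=\mathbb S(P,Q)$ on $\mathcal A_{\rm KL}$. ∎

Theorem 1 also settles the normalized problem from which [1] starts, and the corresponding prediction problem.

**Corollary 6:** *Let the data be exact and assume (A).*

*(a) If $r_0=1$, then $\Psi_{\rm KL}/(1-\Delta_{\rm KL})$ is the unique minimizer of $\sup_{\Phi\in\mathcal F}D(\Gamma\|\Phi)$ among $\Gamma\in\mathcal D$ of mass one. The minimum is $-\log(1-\Delta_{\rm KL})$.*

*(b) Write $\Psi_{\rm IS}=\sigma^2|b/a|^2$, where $a$ and $b$ are real polynomials without zeros in the closed unit disc and $a(0)=b(0)=1$. Among prediction error filters $f\in H^2$ with real coefficients and $f(0)=1$, the filter $a/b$ is the unique minimizer of $\sup_{\Phi\in\mathcal F}\int|f|^2\Phi$. The minimum is $\sigma^2=\exp(c_0+\Delta_{\rm IS})$.*

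*Proof:* (a) Since $h_0=\Delta$, the density $\bar\Psi:=\Psi/(1-\Delta)$ has mass one. Statement (ii) reads $\int\Psi\log(\Psi/\Phi)\le0$, so $D(\bar\Psi\|\Phi)\le-\log(1-\Delta)$. For $\Gamma$ of mass one, the lower bound in (iii) equals $-\log(1-\Delta)+D(\Gamma\|\bar\Psi)$.

(b) Since $g_0=\Delta$, we have $\log\sigma^2=c_0+\Delta$, and (ii) reads $\int\Phi/\Psi\le1$. Thus $\int|a/b|^2\Phi\le\sigma^2$ on $\mathcal F$. For any $f$, Fatou's lemma gives
$$\liminf_j\int|f|^2\Phi_j\ge\sigma^2\int|fb/a|^2 .$$
By Parseval's identity, the last integral exceeds one unless $fb/a\equiv1$. ∎

## VI. CONVERGENCE AND COMPARISON WITH OTHER APPROXIMANTS

The number $\Delta_{\rm KL}$ also measures the size of $\mathcal F$, and it bounds the error of the approximant in [1]. Let $H^2(\Gamma,\Phi):=\int(\sqrt\Gamma-\sqrt\Phi)^2$ be the squared Hellinger distance.

**Theorem 7:** *Assume (A). Then*
$$\sup_{\Phi',\Phi''\in\mathcal F}H^2(\Phi',\Phi'')=2\Delta_{\rm KL}.$$
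*Moreover, $H^2(\Gamma,\Phi)\le2\Delta_{\rm KL}$ whenever $\Phi\in\mathcal F$ and $\Gamma$ is subordinate to a point of $\mathcal C$. This applies in particular to $\Psi_0$, $\Psi_{\rm KL}$ and $\Psi_{\rm IS}$.*

*Proof:* Let $(P,Q)$ minimize $\mathbb S$ over $\mathcal A_{\rm KL}$. By (2) and subordination, $\int d(P,Q\Gamma)\le\Delta_{\rm KL}$. Since $Q\ge1$, (7) gives
$$H^2(\Gamma,\Phi)\le\int\big(\sqrt{Q\Gamma}-\sqrt{Q\Phi}\big)^2\le\int d(P,Q\Gamma)+\int d(P,Q\Phi)\le2\Delta_{\rm KL}.$$
Every member of $\mathcal F$ is subordinate to its own moment vector, so the supremum is at most $2\Delta_{\rm KL}$. The reverse inequality is (10). ∎

The following result requires no smoothness, and no relation between the growth of the order and the accuracy of the data.

**Theorem 8:** *Let $\Phi\in\mathcal D$ and $n_j+m_j\to\infty$. Let $\mathcal C_j$ be data of order $(n_j,m_j)$ that satisfy (A) and contain the moment vector of $\Phi$. Suppose that, for each fixed $K$, the projection of $\mathcal C_j$ onto its coordinates of index at most $K$ has diameter tending to zero. Then $\Delta_{\rm KL}\to0$ and $\Delta_{\rm IS}\to0$. Consequently*
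$$L_{\rm KL}(\Psi_{\rm KL},\Phi)\to0,\qquad L_{\rm IS}(\Psi_{\rm IS},\Phi)\to0,$$
*and $\Psi_0$, $\Psi_{\rm KL}$ and $\Psi_{\rm IS}$ all converge to $\Phi$ in $L^1$.*

*Proof:* For $1\le t\le B$, let $u$ and $v$ be the truncations of $t\Phi$ and $t/\Phi$ to the range $[1,B]$. We have $d(y,z)\le z$ for $y\le z$, and $d(y,z)\le y\log(y/z)$ for $y\ge z$. Hence
$$\int d(u,t\Phi)\le\int_{\Phi<1/t}|\log\Phi|+t\int_{\Phi>B/t}\Phi,\qquad
\int d(t,v\Phi)\le\int_{\Phi>t}\Phi+t\int_{\Phi<t/B}|\log\Phi| .$$
Given $\varepsilon>0$, choose first $t$ and then $B$ so that both bounds are below $\varepsilon$.

The Fejér means $u_K$ and $v_K$ of $u$ and $v$ are cosine polynomials of degree at most $K$. They take values in $[1,B]$ and converge almost everywhere to $u$ and $v$. For $y,z\in[1,B]$,
$$d(y,z\Phi)\le B(\log B+|\log\Phi|+\Phi).$$
By dominated convergence, we can therefore fix $K$ with $\int d(u_K,t\Phi)<\varepsilon$ and $\int d(t,v_K\Phi)<\varepsilon$.

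For large $j$, either $m_j\ge K$ or $n_j\ge K$. Then at least one of the pairs $(u_K,t)$ and $(t,v_K)$ belongs to $\mathcal A_{\rm KL}\cap\mathcal A_{\rm IS}$. At that pair $\mathbb S\le\varepsilon+o(1)$, by (1) and the hypothesis on $\mathcal C_j$. Thus both optimal values tend to zero.

The remaining claims follow from Theorem 1(ii), Theorem 7, and the inequality $\|\Gamma-\Phi\|_1\le H(H+2\|\Phi\|_1^{1/2})$, where $H=H(\Gamma,\Phi)$. ∎

For an individual spectrum, the minimax models compare with other ARMA models as follows.

**Proposition 9:** *Let $\mathcal C=\{M(\Phi)\}$ with $\Phi\in\mathcal D\setminus\mathcal R_{n,m}$. Let $\Gamma\in\mathcal R_{n_0,m_0}$ have numerator $\prod_{k=1}^{m_0}|1-\beta_ke^{i\theta}|^2$, where the $\beta_k$ are closed under conjugation and $|\beta_k|\le\rho<1$. If $K\ge1$ is an integer with $m\ge Km_0$ and $n\ge n_0+(K-1)m_0$, then*
$$L_{\rm IS}(\Psi_{\rm IS},\Phi)\le\Delta_{\rm IS}\le\Big(\frac{1+\rho^K}{1-\rho^K}\Big)^{2m_0}L_{\rm IS}(\Gamma,\Phi).$$
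*The same holds for KL with numerator and denominator, and their degrees, interchanged.*

*Proof:* Multiply the numerator and denominator of $\Gamma$ by
$$(1-\rho^K)^{-2m_0}\prod_{k=1}^{m_0}\Big|\sum_{l=0}^{K-1}\beta_k^le^{il\theta}\Big|^2 .$$
The resulting pair lies in $\mathcal P\times\mathcal Q$. Its numerator is $(1-\rho^K)^{-2m_0}\prod_k|1-\beta_k^Ke^{iK\theta}|^2$, which lies between one and the stated factor. Now apply (1), (3) and Theorem 1(ii). For KL, use the factors of the denominator instead. ∎

In particular, for exact data $\Psi_{\rm IS}$ is never worse in $L_{\rm IS}$ than the best AR$(n)$ model, and $\Psi_{\rm KL}$ is never worse in $L_{\rm KL}$ than the best MA$(m)$ model.

## VII. THE EFFECT OF THE NORMALIZATION: CASE STUDIES

We show that $\Psi_0$ has neither the covariance matching of Theorem 3(a) nor the guarantees of Theorem 1(ii).

Let $n=m=1$ and $0<s\le1$. Let $\Phi_s$ equal $4$ on $[0,\pi/6)$, $s$ on $[\pi/6,\pi/2)$, and $1$ on $[\pi/2,\pi]$. Its exact data include
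$$r_0=\frac{7+2s}6,\qquad r_1=\frac{2+s}{2\pi},\qquad c_1=\frac{\log4s}{2\pi}.$$

*Loss of covariance matching.* Let $s<1/4$. The constant density $\Gamma=r_0-r_1$ has $h_0=h_1=r_1>0$ and $g_1=-c_1>0$. For $p_0=1$, (2) becomes
$$\mathbb S(P,Q)=(g_0-g_1)+\int d(P,Q\Gamma)+g_1P|_{\theta=0}+r_1Q|_{\theta=0}.$$
The last three terms are nonnegative, and they all vanish for $P=1-\cos\theta$ and $Q=P/\Gamma$. Hence $\Psi_0=r_0-r_1$, which matches neither $r_0$ nor $r_1$. This is the boundary phenomenon noted in [6]. It shows that the covariance matching asserted in [1, Theorem 3] needs an additional hypothesis, such as $P>0$. By Theorem 3, $\Psi_{\rm IS}$ matches both lags.

*Unbounded Kullback-Leibler error.* Let $s\downarrow1/4$, so that $\varepsilon:=c_1\downarrow0$. For $\varepsilon\le\alpha<1$, the density
$$\Gamma=\sigma^2\left|\frac{1-(\alpha-\varepsilon)e^{i\theta}}{1-\alpha e^{i\theta}}\right|^2$$
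has first cepstral coefficient $\varepsilon$ and lag-one correlation
$$\frac{\varepsilon(1-\alpha^2+\alpha\varepsilon)}{1-\alpha^2+\varepsilon^2}.$$
This equals $\varepsilon$ at $\alpha=\varepsilon$ and tends to one as $\alpha\to1$. For small $\varepsilon$ we can therefore choose $\alpha$ and $\sigma^2$ so that $r_0$, $r_1$ and $c_1$ are matched. Then $\Psi_0=\Gamma$ by (2), and $\sigma^2\le r_0$ by Jensen's inequality.

The fraction defining $\Gamma$ differs from one by at most $\varepsilon/\sin\theta$, so $\Psi_0-\sigma^2\to0$ on $(0,\pi)$. Suppose that $D(\Psi_0\|\Phi_s)$ stayed bounded along a sequence $s\downarrow1/4$. Then $\int\Psi_0\log\Psi_0$ would be bounded, and the densities $\Psi_0$ would be uniformly integrable. The convergence would then hold in $L^1$ and force $r_1\to0$, whereas $r_1>1/\pi$. Hence
$$D(\Psi_0\|\Phi_s)\to\infty,\qquad\text{while}\qquad L_{\rm KL}(\Psi_{\rm KL},\Phi_s)\le\mathbb S(0,1)=r_0\le\tfrac32 .$$

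*Infinite Itakura-Saito error.* Let $n=0$, $m=1$ and $\Phi=e^{2\cos\theta}$, so that $c_0=0$ and $c_1=1$. The density $r_0(1+\cos\theta)$ matches $r_0$ and $c_1$, and so it equals $\Psi_0$ by (2). Its zero at $\pi$ gives $L_{\rm IS}(\Psi_0,\Phi)=\infty$. In contrast, $L_{\rm IS}(\Psi_{\rm IS},\Phi)\le\mathbb S(1,1/r_0)=\log r_0$.

## VIII. CONCLUDING REMARKS

Under (A), replacing the normalization in [1] by $Q\ge1$ or $P\ge1$ turns a convex substitute into the exact solution of a minimax approximation problem. The model order is unchanged, and the optimal value certifies the error. The price is the use of $c_0$ and, for exact data, a slack of at most $\Delta$ in the covariances (KL) or in the cepstral coefficients (IS).

The optimality is in the worst case over $\mathcal F$. We do not claim that $\Psi$ is the best ARMA$(n,m)$ approximant of each individual $\Phi$. The least favorable spectra differ sharply from $\Psi$ on small sets, so prior bounds on smoothness may permit smaller errors.

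Theorems 1, 5 and 7 also hold for scalar random fields on a torus of any dimension, with arbitrary finite sets of lags containing zero. One replaces $[0,\pi]$ by half of the torus and intervals by boxes. The proofs are otherwise unchanged, since the logarithm of a nonzero nonnegative trigonometric polynomial is integrable in every dimension [6, Section 3.1.2]. The exact covariance matching in Theorem 3(a) is not claimed in that generality.
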